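# A Cube Root per Direction: Sharp Worst-Case Rates for Identifiable KODA with Finite-Dimensional Features

Claude

*Autonomous unpublished manuscript*

## Abstract

KODA (Wu, Jalali and Farnia, 2026) compares two embeddings by extracting orthogonal directions with large energy under one kernel and bounded energy under the other. Its statistical guarantees concern eigenvectors of a fixed matrix, whereas the method changes its matrix after every direction. We determine how far such guarantees extend to the directions it returns.

For bounded finite-dimensional features, if the first $T$ population directions are unique up to sign, KODA recovers the $T$-th from $n$ samples at rate $n^{-1/(2\cdot3^T)}$. This exponent is best possible. For every $T$, we construct Gaussian-kernel embeddings of $O(T^2)$ points, with unique directions and zero eigengaps, on which KODA has exactly this rate. No estimator does better uniformly over an $n^{-1/2}$-neighborhood of the data distribution, and $r$ random Fourier features give the exact rate $r^{-1/(2\cdot3^T)}$. A variant with all eigengaps at least of order $T^{-3}$ still requires exponentially many samples for a small constant accuracy. In contrast, extracting the directions jointly gives the rate $n^{-1/6}$ for every $T$ whenever the optimal subspace is unique.

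## 1. Introduction

Kernel methods can explain how two embeddings differ by finding groups of samples that only one of them treats as coherent. Such an explanation is useful if it persists when the reference data are resampled, or when the random features approximating the kernels are redrawn. For kernel PCA and the kernel-difference method SPEC (Jalali et al., 2025), classical perturbation theory settles this question. Unique eigenvectors have positive eigengaps, so each is recovered at rate $n^{-1/2}$.

Wu et al. (2026) recently introduced KODA, which replaces the kernel difference by an explicit constraint. Given kernel matrices $K_A,K_B$ on $n$ samples, its $t$-th direction solves

$$
\max_x\ \tfrac1n x^\top K_Ax\quad\text{s.t.}\quad \tfrac1n x^\top K_Bx\le\epsilon,\quad \|x\|=1,\quad x\perp x_1,\dots,x_{t-1}. \tag{1}
$$

Their Theorem 4.4 gives an $n^{-1/4}$ sampling bound for the top eigenvector at a fixed Lagrange multiplier. Their Theorem 5.1 gives an $r^{-1/2}$ bound for the leading eigenspaces of a kernel approximated by $r$ random features. Each divides a matrix error by one eigengap. Neither covers the sequence (1), in which every step has its own multiplier and inherits the errors of the earlier steps.

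We find the best guarantee of this kind. With bounded finite-dimensional features and unique population directions, the worst-case rates for the successive directions are exactly

$$
n^{-1/6},\quad n^{-1/18},\quad n^{-1/54},\quad\dots,\quad n^{-1/(2\cdot3^T)}.
$$

The main contribution is the lower bound, a single pair of Gaussian kernels for which every step takes a cube root of the preceding error. In its two-point form, the bound applies to all estimators and all sample sizes, with an absolute constant. A small constant accuracy can therefore require more than $4^{3^T}$ samples, although the embeddings take only $O(T^2)$ values.

In this example the constraint makes each direction unique even though the eigengaps vanish. If instead all eigengaps are at least $\gamma$ and the constraint is nondegenerate, the worst-case error is of order $\gamma^{-T}n^{-1/2}$, for fixed $T$, fixed conditioning parameters and large $n$. Finally, we show that the deterioration of the exponent comes from sequential extraction. The joint version of (1) has exponent at least $1/6$ for every $T$, provided its optimal subspace is unique.

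## 2. Related Work

**Contrastive spectral methods.** Contrastive PCA (Abid et al., 2018) and SPEC (Jalali et al., 2025) take all their components from one matrix difference. Unique component analysis (Tu et al., 2021) poses the first step of (1) for covariance matrices and reuses its multiplier for the later components. KODA selects a new multiplier at each step, and our construction depends on this.

**Hölder stability in quadratic optimization.** Jiang and Li (2022) prove an error bound with exponent $1/4$ for the degenerate case of the trust-region subproblem. Recent work gives a quadratic-plus-quartic normal form for a generalized version (arXiv:2612.36926) and explicit Hölder exponents for ball-constrained least squares (Wang and Hu, 2026). Passing from growth conditions to stability is standard (Bonnans and Shapiro, 2000), and our one-step exponent $1/3$ is the analogue of these results for (1). Exponentially small exponents also occur in error bounds for linear matrix inequalities (Sturm, 2000), and the rate $n^{-1/6}$ occurs for Fréchet means (Eltzner and Huckemann, 2019). The new point here is that two fixed quadratic forms can force the full loss at every step of an orthogonal extraction.

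**Error propagation in deflation.** Liao et al. (2024) bound the accumulation of numerical errors in Hotelling's deflation by products of inverse eigengaps. Jambulapati et al. (2024) study deflation with approximate PCA oracles. The losses in these works come from inexact subroutines. Our lower bounds hold with exact optimization, and their two-point forms hold for arbitrary estimators.

## 3. Preliminaries

### 3.1 KODA sequences & identifiability

For a symmetric matrix $A$, write $A[x]=x^\top Ax$. Matrix norms are operator norms unless marked otherwise, and $\operatorname{dist}(x,y)=\min_\pm\|x\pm y\|$.

We absorb the budget into the constraint, so that (1) corresponds to $A=K_A/n$ and $C=K_B/n-\epsilon I$. A *KODA sequence* for a symmetric pair $(A,C)$ is any sequence with

$$
x_t\in\arg\max\{A[x]:x\in V_t,\ \|x\|=1,\ C[x]\le0\},\qquad V_t=\{x_1,\dots,x_{t-1}\}^\perp.
$$

A step is *strictly feasible* if $C[x]<0$ for some $x\in V_t$. The pair is *$T$-identifiable* if each of the first $T$ steps is strictly feasible and has a maximizer that is unique up to sign.

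### 3.2 Certificates & eigengaps

We use the homogeneous S-lemma (see Pólik and Terlaky, 2007). If $C$ takes a negative value and $Q[x]\ge0$ whenever $C[x]\le0$, then $Q+\lambda C\succeq0$ for some $\lambda\ge0$.

Consider a strictly feasible step with value $a$, and compress all matrices to $V_t$. The S-lemma gives a multiplier $\lambda\ge0$ and a *certificate* $M$ such that every maximizer $x$ satisfies

$$
M=aI-A+\lambda C\succeq0,\qquad Mx=0,\qquad \lambda C[x]=0. \tag{2}
$$

The last two identities follow from $0\le M[x]=\lambda C[x]\le0$. The *eigengap* is the second smallest eigenvalue of $M$, which is the gap between the top two eigenvalues of $A-\lambda C$ on $V_t$.

For $\gamma,\sigma\in(0,1]$, call the pair *$(\gamma,\sigma)$-regular* if $\|A\|,\|C\|\le1$ and each step $t\le T$ satisfies the following:

- Some certificate has eigengap at least $\gamma$.
- Some unit vector $x\in V_t$ has $C[x]\le-\sigma$.
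- The projection of $Cx_t$ onto $V_t$ has norm at least $\sigma$.

We call the last two the *margin conditions*.

### 3.3 Population directions & random features

As in Theorem 4.4 of Wu et al., let $\phi_A,\phi_B$ be finite-dimensional feature maps of norm at most one. Put $z=(\phi_A,\phi_B)$ and $G=\mathbb E[z(X)z(X)^\top]$, where $X\sim P$. We assume that $P$ is non-atomic and $0<\epsilon\le1$. The *population directions* $f_1,f_2,\dots$ form the KODA sequence in $L^2(P)$ for

$$
A[f]=\|\mathbb E f(X)\phi_A(X)\|^2,\qquad C[f]=\|\mathbb E f(X)\phi_B(X)\|^2-\epsilon\|f\|^2.
$$

If $\widehat x_t$ solves (1) on an i.i.d. sample, its error is

$$
\operatorname{err}_t=\operatorname{dist}\bigl(\widehat x_t,\ n^{-1/2}(f_t(X_i))_{i\le n}\bigr).
$$

Both kernel operators vanish on $S^\perp$, where $S$ is the span of the feature coordinates. Any $T$ vectors can be moved into a fixed subspace $S\oplus\mathbb R^{T+1}$ by an orthogonal map of $S^\perp$ that fixes those already there. Up to such maps, the KODA sequences of length $T$ are therefore those of the finite-dimensional problem on $S\oplus\mathbb R^{T+1}$. By the same symmetry, unique directions lie in $S$. We use this reduction for both populations and samples.

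Random Fourier features replace a normalized shift-invariant kernel by $r^{-1}\sum_{l\le r}\cos\langle\omega_l,\psi(x)-\psi(x')\rangle$, where $\psi$ is the embedding and the $\omega_l$ are i.i.d. from the kernel's spectral measure. The two embeddings use independent frequencies.

We write $Y_n=\Theta_P(b_n)$ when both $Y_n/b_n$ and $b_n/Y_n$ are asymptotically bounded in probability.

## 4. Stability of the iterative extraction

**Theorem 4.1.** *Let $(A,C)$ be $T$-identifiable with directions $x_t$. Let $\widetilde A,\widetilde C$ be symmetric with $\|\widetilde A-A\|,\|\widetilde C-C\|\le\delta$, and let $(\widetilde x_t)$ be any KODA sequence for $(\widetilde A,\widetilde C)$.*

*(a) For all sufficiently small $\delta$, the first $T$ perturbed steps are feasible and*

$$
\operatorname{dist}(\widetilde x_t,x_t)\le L\,\delta^{1/3^t}\qquad(t\le T),
$$

*where $L$ depends on $A,C,T$.*

*(b) If $(A,C)$ is $(\gamma,\sigma)$-regular, then $\operatorname{dist}(\widetilde x_T,x_T)\le(L/(\sigma^2\gamma))^T\delta$ whenever this bound is at most one, with $L$ an absolute constant.*

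*Proof.* See Appendix A.1.

**Corollary 4.2.** *Suppose the population problem of Section 3.3 is $T$-identifiable.*

*(a) We have $\operatorname{err}_T=O_P(n^{-1/(2\cdot3^T)})$. The same rate holds in $L^2(P)$ for the least-squares fit of $\sqrt n\,\widehat x_T$ by a linear function of $z$.*

*(b) Suppose it is also $(\gamma,\sigma)$-regular, and let $g$ be the least positive eigenvalue of $G$. With probability at least $1-\alpha$,*

$$
\operatorname{err}_T\le\Bigl(\frac{L}{\sigma^2\gamma}\Bigr)^T\frac1{g\sqrt{\alpha n}}
$$

*whenever this bound is at most one, with $L$ an absolute constant.*

*Similarly, on a fixed $T$-identifiable reference set with normalized shift-invariant kernels, $r$ random Fourier features recover $x_T$ with error $O_P(r^{-1/(2\cdot3^T)})$.*

*Proof.* See Appendix A.2.

## 5. Matching lower bounds for Gaussian kernels

Theorem 4.1 applies a worst-case estimate $T$ times. To match it, one pair of matrices must make every step degenerate, and each step must produce an error that is a worst-case perturbation for the next.

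### 5.1 A chain that amplifies its own errors

Fix $k\ge T+2$ and $\rho\in[0,1/2]$. Let $e,u_1,\dots,u_{k-1}$ be an orthonormal basis of $\mathbb R^k$, and let $Z$ be an auxiliary Euclidean space. For $y=se+\sum_{j<k}y_ju_j+y_Z\in\mathbb R^k\oplus Z$, with $y_k=0$, define

$$
\begin{aligned}
C[y]&=s^2+\tfrac12\sum_{j<k}y_jy_{j+1}+C_Z[y_Z],\\
A[y]&=-\rho s^2-\sum_{j<k}j\bigl(y_j^2-\tfrac12y_jy_{j+1}\bigr)+A_Z[y_Z].
\end{aligned}\tag{3}
$$

We call this pair a *chain* if

$$
A_Z-\lambda C_Z\preceq-(T+1)I\quad\text{for all }\lambda\in[\tfrac12,T+1]. \tag{4}
$$

The block $Z$ is needed only to realize the pair by kernels.

For $t\le T$, put $M_t=-tI-A+tC$ and $W_t=\operatorname{span}(u_j:j>t)\oplus Z$. On $\mathbb R^k$,

$$
M_t[y]=\rho s^2+\sum_{j<k}(j-t)\bigl(y_j^2-\tfrac12y_jy_{j+1}\bigr). \tag{5}
$$

Hence, for $v=\xi u_t+se+w$ with $w\in W_t$,

$$
\begin{gathered}
M_t[v]=\rho s^2+M_t[w],\qquad C[v]=s^2+\tfrac12\xi\langle u_{t+1},w\rangle+C[w],\\
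M_t[w]\ge\tfrac12\max\{\|w\|^2,|C[w]|\}.
\end{gathered}\tag{6}
$$

The inequality follows on the $u_j$ coordinates from $2|y_jy_{j+1}|\le y_j^2+y_{j+1}^2$. On $Z$, it follows from (4) with $\lambda=t\pm\frac12$.

A feasible unit vector $v$ has $A[v]=-t+tC[v]-M_t[v]\le-t$. Equality forces $w=0$, and feasibility then forces $s=0$. Also $C[u_t-u_{t+1}]=-\frac12$. By induction, the chain is $T$-identifiable with directions $u_1,\dots,u_T$. Step $t$ has multiplier $t$ and eigengap $\rho$, and satisfies the margin conditions with $\sigma=1/4$.

When $\rho=0$, the vector $e$ ties with $u_t$ in the Lagrangian at every step. It is never extracted because it is infeasible. Since consecutive multipliers differ, an error along $e$ at one step pushes the next direction along $e$.

Define $\varphi(p)=\min\{p/\rho,\ p^{1/3}\}$, with $p/0=\infty$.

**Proposition 5.1.** *For every $\kappa\in(0,1]$ there are $c_0\in(0,1/2]$ and $L_0\ge1$, depending only on $\kappa$, with the following property. Let $(A,C)$ be a chain with $\rho\le c_0$, and let the symmetric matrices $E,F$ satisfy*

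$$
\|E\|,\|F\|\le\delta,\qquad |e^\top(E-F)u_1|\ge\kappa\delta>0.
$$

*For a KODA sequence $(\widetilde x_t)$ of $(A+E,C+F)$, put $d_0=\delta$ and $d_t=\operatorname{dist}(\widetilde x_t,u_t)$. If $t\le T$ and $d_0,\dots,d_{t-1}\le c_0$, then*

$$
L_0^{-1}\varphi(d_{t-1})\le d_t\le L_0\varphi(d_{t-1}),\qquad d_t\ge100\,d_{t-1},\qquad |\langle\widetilde x_t,e\rangle|\ge d_t/2.
$$

*Moreover, the perturbed step $t$ satisfies the margin conditions with $\sigma=1/8$, and its eigengap is positive and at least $\rho/L_0$.*

*Proof.* See Appendix A.3.

### 5.2 Realization by Gaussian kernels

**Proposition 5.2.** *Let $k\in\{T+2,T+3\}$ be even, $m=8k^2$, $\eta=1/(4k)$ and $\rho\in[0,1/2]$. There are two embeddings of an $m$-point set $\Omega$, and positive scalars $a_A,a_B$, such that the Gaussian kernel matrices satisfy*

$$
K_A=a_AI+\eta A,\qquad K_B=a_BI+\eta C
$$

*for a chain $(A,C)$ with parameter $\rho$. This remains true after padding $K_A,K_B$ with zero rows and columns. Furthermore, $K_A[u_t]\ge4k\,K_B[u_t]$ for all $t\le T$.*

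*Proof.* See Appendix A.4.

With $\epsilon=a_B/m$, running KODA on $\Omega$ is the same as running it on the chain. The last inequality shows that each $u_t$ represents a substantial discrepancy between the embeddings.

For the population problem, let $P_0$ be uniform on $\Omega\times[0,1]$, with both embeddings depending only on the first coordinate. Since they take finitely many values, their Gaussian kernels have finite-dimensional unit-norm feature maps.

### 5.3 Sample and feature complexity

**Theorem 5.3.** *For every $T\ge1$, the instance above with $\rho=0$ is $T$-identifiable and has the following properties.*

*(a) On $n$ samples from $P_0$, KODA has $\operatorname{err}_T=\Theta_P\bigl(n^{-1/(2\cdot3^T)}\bigr)$.*

*(b) On the reference set $\Omega$ with $r$ random Fourier features, KODA has $\operatorname{dist}(\widetilde x_T,u_T)=\Theta_P\bigl(r^{-1/(2\cdot3^T)}\bigr)$.*

*(c) For every $n\ge1$ there is a $T$-identifiable distribution $Q_n$ with $\|dQ_n/dP_0-1\|_\infty\le n^{-1/2}$ such that every estimator $\widehat f$ based on $n$ samples satisfies*

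$$
\max_{P\in\{P_0,Q_n\}}\ \Pr_P\Bigl(\operatorname{dist}_{L^2(P)}(\widehat f,f_T^P)\ge c\,n^{-1/(2\cdot3^T)}\Bigr)\ge\frac14.
$$

*Here $f_T^P$ is the $T$-th population direction under $P$, and $c>0$ is an absolute constant.*

*Proof.* See Appendix A.5.

**Theorem 5.4.** *There is an absolute constant $c\in(0,1)$ such that the following holds for all $T,n\ge1$ and $0<\gamma\le cT^{-3}$. There are Gaussian-kernel embeddings taking $O(T^2)$ values, a budget $\epsilon$, and two $(\gamma,cT^{-3})$-regular distributions such that every estimator of $f_T$ from $n$ samples has $L^2$ error, up to sign, at least*

$$
c\,\min\Bigl\{\sqrt{T^3\gamma},\ \Bigl(\frac{c}{T^3\gamma}\Bigr)^{T}\frac1{\sqrt n}\Bigr\}
$$

*with probability at least $1/4$ under one of the two distributions.*

*Proof.* See Appendix A.5.

**Discussion and statistical implications.** Theorem 5.3 shows that the exponents in Corollary 4.2 are exact. By part (c), error below $c/2$ with probability above $3/4$ under both distributions requires $n>4^{3^T}$.

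Theorem 5.4 shows that the power $\gamma^{-T}$ in Corollary 4.2(b) is also exact, since $\sigma$ and $g$ in its examples are bounded below in terms of $T$ alone. Taking $\gamma=c/(2T^3)$ gives instances with inverse-polynomial gaps and margins that need more than $4^T$ samples for a small constant accuracy. Thus no bound polynomial in $T$ and these conditioning parameters holds for the output of (1).

A constant fraction of KODA's error lies along $e$, which is orthogonal to $u_1,\dots,u_T$. The span of its output therefore converges equally slowly. Theorem 5.3(b) also covers the multi-modal version of KODA. If the embedding coordinates are split into two modalities, the product kernel and its joint Fourier features coincide with those used here.

## 6. Joint extraction of discrepancy directions

Consider maximizing $\sum_{t\le T}A[x_t]$ over orthonormal vectors with $C[x_t]\le0$ for every $t$. Every KODA sequence is feasible for this problem. Since any symmetric matrix has constant diagonal in some orthonormal basis, the problem is equivalent to

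$$
\max\{\operatorname{tr}(A\Pi):\ \Pi\text{ an orthogonal projector of rank }T,\ \operatorname{tr}(C\Pi)\le0\}. \tag{7}
$$

**Proposition 6.1.** *Suppose (7) is strictly feasible and has a unique maximizer $\Pi$. If $A,C$ are perturbed by at most $\delta$, every new maximizer satisfies $\|\widetilde\Pi-\Pi\|=O(\delta^{1/3})$ as $\delta\to0$, with a constant depending on $A,C,T$. In the setting of Section 3.3, a unique optimal population subspace is therefore recovered at rate $O_P(n^{-1/6})$.*

*Proof.* See Appendix A.6.

The joint problem generally has a different target from (1). It keeps the budget on every direction, attains at least the same total objective, and has a convergence exponent that does not deteriorate with $T$.

## 7. Conclusion and Limitations

For identifiable problems with finite-dimensional features, each additional KODA direction can cost a cube root in accuracy, and this is the worst possible loss. Eigengaps and margins restore the root-$n$ rate, but the inverse gap can be paid once per direction. These results are consistent with the fixed-matrix theorems of Wu et al. and determine how far they extend to the sequential procedure.

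Our examples are worst-case constructions. We ran no experiments and make no claim about how often this amplification occurs for trained embeddings. The constants in the gap-free upper bounds depend on the instance, and we have not optimized the powers of $T$ in Theorem 5.4. Sampling upper bounds for infinite-dimensional features are not treated here.

## A. Proofs

### A.1 Proof of Theorem 4.1

**Estimates for one step.** Let $x$ be the maximizer, with $(a,\lambda,M)$ as in (2). Write $E=\widetilde A-A$ and $F=\widetilde C-C$. Fix a unit vector $\bar x$ with $C[\bar x]\le-\sigma<0$, and assume $\delta\le\sigma/2$. The perturbed problem is then strictly feasible. Let $y$ be any of its maximizers, with corresponding $(\widetilde a,\widetilde\lambda,\widetilde M)$. Choose its sign so that $\langle x,y\rangle\ge0$, and put $d=\|x-y\|$.

Evaluating the certificates at $\bar x$ gives $\lambda\le2\|A\|/\sigma$ and $\widetilde\lambda\le4\|\widetilde A\|/\sigma$. From $\widetilde M[x]\ge0$ we get $a\le\widetilde a+(1+\widetilde\lambda)\delta$, and from $M[y]\ge0$ we get $\widetilde a\le a+(1+\lambda)\delta$. Hence $M[y]=\lambda C[y]+O(\delta)$. Since $M[y]\ge0$ and $C[y]\le\delta$,

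$$
M[y]=O(\delta),\qquad \lambda|C[y]|=O(\delta). \tag{8}
$$

If $Cx\ne0$, we can improve the first estimate. The identity

$$
\widetilde M(x-y)=(\widetilde M-M)x=(\widetilde\lambda-\lambda)Cx+(\widetilde a-a)x-Ex+\widetilde\lambda Fx
$$

gives $|\widetilde\lambda-\lambda|=O(d+\delta)$. Using feasibility of $x$ and $y$ in their respective problems,

$$
\begin{aligned}
M[y]\le M[y]+\widetilde M[x]&=E[y]-E[x]+\lambda C[y]+\widetilde\lambda\widetilde C[x]\\
&\le E[y]-E[x]-\lambda F[y]+\widetilde\lambda F[x]\\
&=O\bigl(\delta(d+\delta)\bigr).
\end{aligned}\tag{9}
$$

In the regular case, these steps give $\lambda,\widetilde\lambda=O(1/\sigma)$ and $|\widetilde\lambda-\lambda|=O((d+\delta)/\sigma^2)$ with absolute constants. As $M[y]\ge\gamma d^2/2$, we obtain

$$
d=O\bigl(\delta/(\sigma^2\gamma)\bigr). \tag{10}
$$

**One step without a gap.** If some certificate has a one-dimensional kernel, (8) gives $d=O(\sqrt\delta)$. This covers two cases.

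- Suppose $C[x]<0$. Then $\lambda=0$, and all unit vectors of $\ker M$ near $x$ are maximizers. Uniqueness gives $\ker M=\operatorname{span}(x)$.
- Suppose $Cx=0$. Then $Ax=ax$, so $x^\perp$ is invariant under $A$ and $C$. The problem on $x^\perp$ is strictly feasible and has value $a'<a$. Its multiplier $\lambda'$ gives a certificate $aI-A+\lambda'C$ with eigengap at least $a-a'$.

It remains to treat $C[x]=0$ and $Cx\ne0$. Let $\mathcal N=\ker M$. Every unit vector $v\in\mathcal N$ with $C[v]=0$ is a maximizer, and so equals $\pm x$. An indefinite form vanishes on two independent vectors. Thus $C$ is semidefinite on $\mathcal N$, with null space $\operatorname{span}(x)$. For some $c>0$ and all $v\in\mathcal N\cap x^\perp$, it follows that

$$
v^\top Cx=0,\qquad |C[v]|\ge c\|v\|^2.
$$

If $\lambda=0$, every feasible unit vector of $\mathcal N$ is a maximizer, so in fact $C[v]\ge c\|v\|^2$.

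Decompose $y=\xi x+v+w$ with $v\in\mathcal N\cap x^\perp$ and $w\perp\mathcal N$. Then $C[y]=C[v]+O(\|w\|)$. Using (8) when $\lambda>0$, and $C[y]\le\delta$ when $\lambda=0$, we get $\|v\|^2=O(\|w\|+\delta)$. Also $d^2\le2(\|v\|^2+\|w\|^2)$ and $\|w\|^2=O(M[y])$. By (9),

$$
d^4=O(\|w\|^2+\delta^2)=O(\delta d+\delta^2),
$$

and therefore $d=O(\delta^{1/3})$.

**Iteration.** Put $d_j=\operatorname{dist}(\widetilde x_j,x_j)$. The projectors onto $V_t$ and $\widetilde V_t$ differ in norm by at most $\sum_{j<t}d_j$. Rotating through their principal angles (Davis and Kahan, 1970) gives an orthogonal $U$ with $UV_t=\widetilde V_t$ and $\|U-I\|\le\sqrt2\sum_{j<t}d_j$.

After conjugation by $U$, the perturbed step $t$ is a perturbation of the original step of size $O(\delta_t)$, where $\delta_t=\delta+\sum_{j<t}d_j$. Thus $d_t=O(\delta_t^{1/3})$, and (a) follows by induction.

In the regular case, (10) gives $\delta_{t+1}\le L\delta_t/(\sigma^2\gamma)$. If $L$ is large enough and the claimed bound is at most one, every intermediate perturbation is at most $\sigma/2$, as required. This proves (b). ∎

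### A.2 Proof of Corollary 4.2

Restrict to the range of $G$, which contains $z(X)$ almost surely. Let $\Pi_A,\Pi_B$ be the compressions to this range of the two coordinate projections. The map $v\mapsto\langle v,G^{-1/2}z(\cdot)\rangle$ is an isometry onto $S$. In these coordinates, the population kernel operators are $G^{1/2}\Pi_AG^{1/2}$ and $G^{1/2}\Pi_BG^{1/2}$. Let $v_T$ represent $f_T$.

Let $\Phi$ have rows $z(X_i)^\top$, and put $\widehat G=\Phi^\top\Phi/n$ and $\Delta=\|\widehat G-G\|$. Since $\mathbb E\|\widehat G-G\|_F^2\le4/n$, we have $\Delta\le2/\sqrt{\alpha n}$ with probability at least $1-\alpha$. We may assume $\Delta\le g/2$ and $n\ge\operatorname{rank}G+T+1$. In (b), these follow from the bound being at most one, because $\operatorname{rank}G\le2/g$.

The matrix $J=n^{-1/2}\Phi\widehat G^{-1/2}$ is an isometry, and

$$
K_A/n=J\widehat G^{1/2}\Pi_A\widehat G^{1/2}J^\top,
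$$

with the same formula for $B$. The difference $Y=\widehat G^{1/2}-G^{1/2}$ solves $\widehat G^{1/2}Y+YG^{1/2}=\widehat G-G$, so $\|Y\|\le\Delta/\sqrt g$. After the reduction of Section 3.3, the sample problem is therefore a perturbation of the population problem of size $O(\Delta/g)$.

The target vector in $\operatorname{err}_T$ is $J\widehat G^{1/2}G^{-1/2}v_T$, which is within $\Delta/g$ of $Jv_T$. Theorem 4.1 now gives both bounds on $\operatorname{err}_T$. The least-squares fit has population coordinates $G^{1/2}\widehat G^{-1/2}J^\top\widehat x_T$, which are within $O(\Delta/g)$ of $J^\top\widehat x_T$. It therefore has the same rate.

On a fixed reference set, each random-feature kernel entry is an unbiased average of $r$ bounded independent variables. The matrix errors are $O_P(r^{-1/2})$, and Theorem 4.1(a) applies. ∎

### A.3 Proof of Proposition 5.1

We use induction on $t$. Put $p=d_{t-1}$, $u=u_t$, $b=u_{t+1}$, $\widetilde A=A+E$ and $\widetilde C=C+F$. From earlier steps we use only

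$$
d_j\le100^{\,j+1-t}p\quad(0\le j<t),\qquad |\langle\widetilde x_{t-1},e\rangle|\ge p/2\quad(t\ge2).
$$

All implicit constants depend only on $\kappa$. We choose $c_0$ sufficiently small after these constants are fixed.

**Step 1: transfer to a fixed subspace.** Orient each earlier $\widetilde x_j$ so that $\|\widetilde x_j-u_j\|=d_j$. Every $y\in\widetilde V_t$ satisfies $|y_j|=|\langle y,u_j-\widetilde x_j\rangle|\le d_j\|y\|$ for $j<t$. The orthogonal projection from $\widetilde V_t$ to $V_t$ is thus a bijection. Its inverse has the form $v\mapsto v+\Gamma v$, where

$$
\Gamma v\in\operatorname{span}(u_1,\dots,u_{t-1}),\qquad |(\Gamma v)_j|\le2d_j\|v\|.
$$

For $t=1$, we have $\Gamma=0$. For $t\ge2$, (5) and the geometric decay of the $d_j$ give

$$
M_t[v+\Gamma v]=M_t[v]+\tfrac12\langle v,u\rangle(\Gamma v)_{t-1}+O(p^2)\|v\|^2.
$$

The same formula holds with $C$ in place of $M_t$.

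Let $\widetilde M_t=-tI-\widetilde A+t\widetilde C$. Then $\|\widetilde M_t-M_t\|\le(t+1)\delta$, which is $2p$ for $t=1$ and at most $0.03p$ otherwise. Consequently, the forms $I,\widetilde C,\widetilde M_t$ on $\widetilde V_t$ pull back to forms

$$
I+E_0,\qquad C+E_1,\qquad M_t+E_2
$$

on $V_t$, with $\|E_i\|=O(p)$.

For $t=1$, the hypothesis gives $|e^\top E_2u|\ge\kappa p$. For $t\ge2$, the relation $e+\Gamma e\perp\widetilde x_{t-1}$ gives $(\Gamma e)_{t-1}=-\langle\widetilde x_{t-1},e\rangle+O(p^2)$. Hence

$$
|e^\top E_2u|\ge\tfrac14\cdot\tfrac p2-0.03p-O(p^2)\ge p/16.
$$

In both cases,

$$
|e^\top E_2u|\asymp p. \tag{11}
$$

**Step 2: localize every maximizer.** The image of $u-b$ in $\widetilde V_t$ is strictly feasible. Let $v=\xi u+se+w$, with $\xi\ge0$ and $w\in W_t$, represent any maximizer $\widetilde x_t$. Then $\|v\|^2=1-O(p^2)$. Write the optimal value as $-t+\theta$ and the multiplier as $t+\mu$. The certificate pulls back to

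$$
N=M_t+E_2+\theta(I+E_0)+\mu(C+E_1)\succeq0,\qquad Nv=0.
$$

Feasibility gives

$$
\theta=t\widetilde C[\widetilde x_t]-\widetilde M_t[\widetilde x_t]\le-M_t[v]+O(p)\le O(p).
$$

For $|\zeta|\le1$,

$$
0\le N[u+\zeta b]=\zeta^2+O(p)+\theta\bigl(1+\zeta^2+O(p)\bigr)+\mu\bigl(\zeta/2+O(p)\bigr).
$$

Taking $\zeta=-\operatorname{sign}(\mu)\sqrt p$ yields $|\mu|=O(\sqrt p)$. Taking $\zeta=0$ then yields $\theta\ge-O(p)$. Thus $|\theta|=O(p)$ and $M_t[v]=O(p)$.

By (6), both $\|w\|^2$ and $|C[w]|$ are $O(p)$. The multiplier $t+\mu$ is positive, so the constraint is active and $C[v]=O(p)$. Therefore

$$
\xi\langle b,w\rangle=-2s^2+O(p). \tag{12}
$$

In particular, $|s|=O(p^{1/4})$ and $\|v-u\|=O(p^{1/4})$.

**Step 3: estimate the multiplier.** Write $N=M_t+\mu C+E'$. Then $\|E'\|=O(p)$ and $e^\top E'u=e^\top E_2u+O(p^{3/2})$.

We have $b^\top M_tv=O(\|w\|)$ and $b^\top Cv=\xi/4+O(\|w\|)$. The equation $b^\top Nv=0$ therefore gives $|\mu|=O(\|w\|+p)$. The equation $w^\top Nv=0$, together with (12), gives

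$$
M_t[w]+\mu C[w]=\tfrac12\mu s^2+O(p\|w\|+p^2).
$$

By (6), the left side is at least $\|w\|^2/4$. Absorbing the term $O(p\|w\|)$, we obtain

$$
\|w\|^2\le4\mu s^2+O(p^2). \tag{13}
$$

Combining (13) with the bound on $|\mu|$ shows that

$$
\|w\|+|\mu|=O(s^2+p). \tag{14}
$$

Next, (12) gives $2s^2\le\|w\|+O(p)$, so (13) yields $s^4\le2\mu s^2+O(p^2)$. Dividing by $s^2$ when $s^2\ge p$, and using (14) otherwise, we find

$$
\mu\ge s^2/2-O(p). \tag{15}
$$

**Step 4: solve for the error.** The equation $e^\top Nv=0$ reads $(\rho+\mu)s=-e^\top E'v$. By (11) and $\|v-u\|=O(p^{1/4})$,

$$
|\rho+\mu|\,|s|\asymp p.
$$

Since $|s|=O(p^{1/4})$, we have $|\rho+\mu|\gtrsim p^{3/4}$. By (14), also $\rho+s^2\gtrsim p^{3/4}$. The $O(p)$ terms in (14) and (15) are therefore negligible relative to $\rho+s^2$, and

$$
\rho+\mu\asymp\rho+s^2,\qquad (\rho+s^2)|s|\asymp p.
$$

Hence $|s|\asymp\varphi(p)$. The ratio $\varphi(p)/p=1/\max\{\rho,p^{2/3}\}$ is arbitrarily large when $c_0$ is small. Using (14),

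$$
100p\le|s|\le d_t\le|s|+O(s^2+p)\le2|s|.
$$

This proves the three displayed conclusions and closes the induction.

**Step 5: gap and margins.** For $v'=s'e+w'$ with $w'\in W_t$,

$$
N[v']\ge(\rho+\mu)s'^2+\tfrac14\|w'\|^2-O(p)\|v'\|^2\gtrsim(\rho+s^2)\|v'\|^2.
$$

These vectors form a hyperplane in $V_t$, and $v'\mapsto v'+\Gamma v'$ changes norms by a factor $1+O(p^2)$. By Courant–Fischer, the eigengap is $\gtrsim\rho+s^2>0$.

Finally, $(C+E_1)[(u-b)/\sqrt2]=-\frac14+O(p)$ and $b^\top(C+E_1)v=\frac14+O(p^{1/4})$. These give the margin conditions with $\sigma=1/8$. ∎

### A.4 Proof of Proposition 5.2

**A criterion for Gaussian kernels.** Suppose $K=(1-\beta)I+\beta(\mathbf1\mathbf1^\top+\Xi)$, where $0<\beta\le1/4$ and $\Xi$ is symmetric with zero diagonal and $\|\Xi\|\le1/4$. Put $\Lambda_{ij}=\log(1+\Xi_{ij})$. Since $|\Lambda_{ij}-\Xi_{ij}|\le\Xi_{ij}^2$, bounding row sums gives

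$$
\|\Lambda\|\le\|\Xi\|+\|\Xi\|^2<\log(1/\beta).
$$

Thus $\log(1/\beta)I+\Lambda$ is the Gram matrix of linearly independent vectors $\psi_i$. They satisfy $\exp(-\|\psi_i-\psi_j\|^2/2)=K_{ij}$.

**Construction.** Set $R=4k$, $\beta=1/k$ and $\Omega=[k]\times\{\pm1\}\times[R]$. Define isometries $J_\pm:\mathbb R^k\to\mathbb R^\Omega$, with orthogonal ranges, by

$$
(J_+v)(i,\varsigma,l)=\frac{v_i}{\sqrt{2R}},\qquad (J_-v)(i,\varsigma,l)=\frac{\varsigma v_i}{\sqrt{2R}}.
$$

Choose the basis in (3) so that $u_1=\mathbf1/\sqrt k$ and $e=((-1)^i)_{i\le k}/\sqrt k$. Let $A_0,C_0$ be the matrices of (3) on $\mathbb R^k$ in standard coordinates, and put $A_1=A_0+2kI$. Then $\|C_0\|\le1$ and $0\preceq A_1\preceq2kI$. Writing $\operatorname{diag}$ for the diagonal part, define

$$
\begin{aligned}
K_B&=(1-\beta)I+\beta\mathbf1\mathbf1^\top+\eta\bigl(J_-C_0J_-^\top-J_+\operatorname{diag}(C_0)J_+^\top\bigr),\\
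K_A&=(1-\tfrac\beta2)R\bigl(J_-J_-^\top+J_+J_+^\top\bigr)+\tfrac\beta2\mathbf1\mathbf1^\top+\eta\bigl(J_-A_1J_-^\top-J_+\operatorname{diag}(A_1)J_+^\top\bigr).
\end{aligned}
$$

The terms multiplied by $\eta$ have zero diagonal. Since $k\ge4$, the criterion applies to $K_B$ with $\|\Xi\|\le\eta/\beta=1/4$.

The entries of $K_A$ depend only on the coordinates $(i,\varsigma)$ of the two points. The resulting $2k\times2k$ matrix satisfies the criterion with parameter $\beta/2$ and $\|\Xi\|\le(2/\beta)\eta\|A_1\|/R\le1/4$. Both matrices are therefore Gaussian kernel matrices.

**Verification of the chain.** Set $a_A=(1-\beta/2)R+2k\eta$ and $a_B=1-\beta$. On the range of $J_-$, which we identify with $\mathbb R^k$, the matrices $A=(K_A-a_AI)/\eta$ and $C=(K_B-a_BI)/\eta$ equal $A_0$ and $C_0$. The complement $Z$ splits into three invariant subspaces. For $\frac12\le\lambda\le k$, we check each in turn.

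- On the range of $J_+$, we have $\eta(A-\lambda C)\preceq(\frac12-\lambda)\beta\mathbf1\mathbf1^\top-\eta(2k-\lambda)I\preceq-\eta kI$.
- On the remainder of $\mathbb R^\Omega$, we have $K_A=0$ and $K_B=a_BI$, so $\eta(A-\lambda C)=-a_AI\preceq-kI$.
- On padded coordinates, we have $\eta(A-\lambda C)=(\lambda a_B-a_A)I\preceq-kI$.

This proves (4). Finally, $K_A[u_t]=a_A-\eta t\ge(1-\beta/2)R$ and $K_B[u_t]=1-\beta$, so their ratio is at least $R=4k$. ∎

### A.5 Proofs of Theorems 5.3 and 5.4

We use the notation of Appendix A.4 and record three facts.

- Both $K_A$ and $K_B$ have norm at most $3R$.
- By (5) with $t=1$, the vectors $u_1$ and $e$ are eigenvectors of $K_A-K_B$. Their eigenvalues are $\nu=a_A-a_B-\eta$ and $\nu-\eta\rho$, both at least $R/2$.
- Let $h(i,\varsigma,l)=(-1)^i$ and let $H$ be multiplication by $h$. Then $H$ exchanges $u_1$ and $e$, and $e(q)u_1(q)=h(q)/m$ for $q\in\Omega$.

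Suppose a population or a sample assigns positive masses $\pi_q$ to the points of $\Omega$. Let $D$ be diagonal with entries $\sqrt{m\pi_q}$. In the basis of normalized indicators, its kernel operators are $DK_AD/m$ and $DK_BD/m$, padded with zeros. The corresponding perturbation of the chain is

$$
E=(DK_AD-K_A)/\eta,\qquad F=(DK_BD-K_B)/\eta. \tag{16}
$$

**Theorem 5.3(a).** For a sample from $P_0$, we have $\|D-I\|=O_P(n^{-1/2})$. Hence $\delta=\max\{\|E\|,\|F\|\}=O_P(n^{-1/2})$. Expanding $D_{qq}=1+\frac12(m\pi_q-1)+O_P(1/n)$ gives

$$
e^\top(E-F)u_1=\frac\nu\eta\cdot\frac1n\sum_{i\le n}h(X_i)+O_P(1/n).
$$

The $h(X_i)$ are independent uniform signs, so the absolute value of this expression is $\Theta_P(n^{-1/2})$.

For any $\alpha>0$, with probability at least $1-\alpha$ for large $n$, Proposition 5.1 therefore applies with $\delta\asymp n^{-1/2}$ and with $\kappa$ depending only on $T$ and $\alpha$. Its upper bound keeps every $d_t$ below $c_0$ for large $n$. Iterating both bounds yields

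$$
L_0^{-3/2}\delta^{1/3^T}\le d_T\le L_0^{3/2}\delta^{1/3^T}. \tag{17}
$$

The target vector in $\operatorname{err}_T$ has coordinates $Du_T=u_T+O_P(n^{-1/2})$, which proves (a).

**Theorem 5.3(b).** Now $\delta=O_P(r^{-1/2})$, and $e^\top(E-F)u_1$ is an average of $r$ bounded, centered i.i.d. variables. Each is a sum of independent contributions from the two embeddings. Up to centering and scaling, the contribution from $B$ is

$$
\sum_{q,q'\in\Omega}e(q)u_1(q')\cos\langle\omega,\psi_B(q)-\psi_B(q')\rangle.
$$

The vectors $\psi_B(q)$ are linearly independent. Different unordered pairs of distinct points therefore give nonzero frequencies that are distinct even up to sign. A pair differing only in its third coordinate has coefficient $\pm2/m$. This function of $\omega$ is thus nonconstant and has positive variance under the Gaussian measure.

The central limit theorem gives $|e^\top(E-F)u_1|=\Theta_P(r^{-1/2})$, and (17) proves (b).

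**Two nearby distributions.** For $0\le\tau\le1/2$, let $P_\tau$ have density $1+\tau h$ with respect to $P_0$. Then $D=c_1I+c_2H$ with $2c_1c_2=\tau$, and $\|D^{\pm1}-I\|\le\tau$. By (16),

$$
\|E\|,\|F\|\le\delta:=\frac{9R\tau}{\eta},\qquad e^\top(E-F)u_1=\frac{\tau(2\nu-\eta\rho)}{2\eta}\ge\frac\delta{18}.
$$

Proposition 5.1 applies with $\kappa=1/18$, so $c_0$ and $L_0$ are now absolute constants. Assume $\rho\le c_0$ and fix $\vartheta\in(0,c_0]$.

We claim that some $\tau\in(0,1/(2\sqrt n)]$ satisfies $d_0,\dots,d_{T-1}\le\vartheta$ and

$$
\tau=\frac1{2\sqrt n}\qquad\text{or}\qquad d_t=\vartheta\ \text{ for some }t<T. \tag{18}
$$

Start with $\tau_0=\min\{1/(2\sqrt n),\vartheta\eta/(9R)\}$. Suppose $d_0,\dots,d_t\le\vartheta$ throughout $[0,\tau_t]$, where $t\le T-2$. By Proposition 5.1, all these problems are $(t+1)$-identifiable. By Theorem 4.1(a), $d_{t+1}$ is continuous on this interval, and it vanishes at zero. Let $\tau_{t+1}$ be the first point where $d_{t+1}=\vartheta$, or $\tau_t$ if there is none. Then $\tau=\tau_{T-1}$ proves the claim.

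For this $\tau$, Proposition 5.1 shows that $P_\tau$ is $T$-identifiable. In the first case of (18), $d_0\ge n^{-1/2}$. In the second, $d_T\ge d_{t+1}\ge\varphi(\vartheta)/L_0$.

We now apply Le Cam's two-point argument. In $L^2(P_0)$, the $T$-th direction of $P_\tau$ has coordinates $D^{-1}\widetilde x_T$. Its distance from that of $P_0$ is at least $d_T-\tau\ge d_T/2$. Since $\|\cdot\|_{L^2(P_0)}\le\sqrt2\|\cdot\|_{L^2(P_\tau)}$, no function has error below $d_T/6$ for both distributions.

On the other hand, $\mathrm{KL}(P_\tau^{\otimes n}\|P_0^{\otimes n})\le n\tau^2\le1/4$. By Pinsker's inequality, the total variation distance is less than $1/2$. Every estimator therefore has error at least $d_T/6$ with probability at least $1/4$ under one of the two distributions.

**Theorem 5.3(c).** Take $\rho=0$, $\vartheta=c_0$ and $Q_n=P_\tau$. By (17) and (18),

$$
d_T\ge\min\bigl\{c_0^{1/3}/L_0,\ L_0^{-3/2}n^{-1/(2\cdot3^T)}\bigr\},
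$$

which proves the claim with an absolute constant.

**Theorem 5.4.** Take $\rho=32L_0k^3\gamma$. Since $k\le4T$, we have $\rho\le c_0$ when $c$ is small enough. Take $\vartheta=\rho^{3/2}$, so that $\varphi(p)=p/\rho$ for $p\le\vartheta$. Proposition 5.1 and (18) give

$$
d_T\ge\min\bigl\{\sqrt\rho/L_0,\ (L_0\rho)^{-T}n^{-1/2}\bigr\}.
$$

Passing from the chain to the normalized kernel operators multiplies gaps and margins by $\eta/m=1/(32k^3)$. Both distributions are therefore $(\gamma,1/(256k^3))$-regular, and the theorem follows.

For the comparison with Corollary 4.2(b), the positive eigenvalues of $G$ are those of $D(K_A+K_B)D/m$. Since $K_B\succeq I/2$ and $D^2\succeq I/2$, we have $g\ge1/(4m)$. ∎

### A.6 Proof of Proposition 6.1

We use the standard lift to the $T$-th exterior power. Let $\mathbf A,\mathbf C$ be the additive compounds of $A,C$, defined by

$$
\mathbf A(v_1\wedge\dots\wedge v_T)=\sum_i v_1\wedge\dots\wedge Av_i\wedge\dots\wedge v_T.
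$$

A rank-$T$ projector $\Pi$ corresponds, up to sign, to a decomposable unit vector $\chi$. It satisfies $\mathbf A[\chi]=\operatorname{tr}(A\Pi)$ and $\mathbf C[\chi]=\operatorname{tr}(C\Pi)$. The one-step problem for $(\mathbf A,\mathbf C)$ is thus a strictly feasible relaxation of (7).

**The relaxation is exact.** Let $\lambda$ be its multiplier, and let $\mathcal E$ be the eigenspace of the $T$-th largest eigenvalue of $A-\lambda C$. The kernel of the certificate is $\mathcal N=\chi_+\wedge\bigwedge^j\mathcal E$, where $\chi_+$ is the wedge of the $T-j$ eigenvectors with larger eigenvalues. The maximizers are the unit vectors $\chi\in\mathcal N$ with $\mathbf C[\chi]\le0$ and $\lambda\mathbf C[\chi]=0$.

Diagonalizing the compression of $C$ to $\mathcal E$ shows that the compression of $\mathbf C$ to $\mathcal N$ has an orthonormal basis of decomposable eigenvectors. The Grassmannian of $j$-planes in $\mathcal E$ is connected, so $\mathbf C$ takes the same interval of values on the corresponding decomposable vectors as on the whole unit sphere of $\mathcal N$. Hence a decomposable maximizer exists. The same argument applies after any sufficiently small perturbation.

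**The relaxed maximizer is unique.** This is immediate if $\dim\mathcal N=1$. Otherwise the Grassmannian is a closed connected manifold of positive dimension, and it remains connected when one point is removed.

If $\lambda>0$, uniqueness in (7) says that $\mathbf C$ has exactly one zero on it, so $\mathbf C$ cannot change sign. If $\lambda=0$, exactly one point has $\mathbf C\le0$, so the minimum of $\mathbf C$ is zero. In both cases, zero is an extreme eigenvalue of the compression, and the relaxed maximizers are the unit vectors of its eigenspace. That eigenspace is spanned by decomposable maximizers, so it is one-dimensional.

**Stability.** The compounds change by at most $T\delta$. Theorem 4.1(a), applied to a single step, gives $\operatorname{dist}(\widetilde\chi,\chi)=O(\delta^{1/3})$ for the vectors representing $\widetilde\Pi$ and $\Pi$. Since $|\langle\widetilde\chi,\chi\rangle|$ is the product of the cosines of their principal angles, $\|\widetilde\Pi-\Pi\|\le\operatorname{dist}(\widetilde\chi,\chi)$.

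A unique optimal population subspace lies in $S$ by rotational symmetry of $S^\perp$, and the padded coordinates provide strict feasibility. The reduction in Appendix A.2 gives $\delta=O_P(n^{-1/2})$, and hence the rate $O_P(n^{-1/6})$. ∎
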